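\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[A short proof of null controllability]{A short proof of null controllability for stochastic parabolic equations with Robin boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the null controllability theorems of Boulite, Elgrou and Maniar for linear stochastic parabolic equations with Robin boundary conditions, including their cost estimates. The domain is bounded and $C^2$. The principal coefficients are random, uniformly elliptic, Lipschitz in space and $C^1$ in time, and the other coefficients are bounded and adapted. The backward equation has one localized control. The forward equation also has a control in the diffusion, acting on the whole domain. One energy estimate for a damped heat equation, used twice, removes the noise and the irregular source terms from both adjoint equations. What remains is the classical deterministic Carleman estimate with homogeneous Neumann condition, which we also prove.
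\end{abstract}
\maketitle
\noindent\textit{Keywords:} Null controllability, stochastic parabolic equations, Robin boundary conditions, Carleman estimates, damped heat equation.

\section{Introduction and main results}

Fix $T>0$ and a complete probability space $(\Omega,\F,\mathbb P)$ carrying a real Brownian motion $W$, with augmented natural filtration $\{\F_t\}_{t\in[0,T]}$. Given a Banach space $\mathcal X$, we write $L^2_\F(0,T;\mathcal X)$ for the square integrable adapted $\mathcal X$-valued processes, and $L^2_{\F_T}(\Omega;\mathcal X)$ for the square integrable $\F_T$-measurable random variables. The essential supremum in all variables is denoted by $|\cdot|_\infty$.

Let $G\subset\R^N$, $N\ge1$, be a bounded domain whose boundary $\Gamma$ is $C^2$, with outer unit normal $\nu$, and let $G_0\Subset G$ be open and nonempty. Set
\[
Q=(0,T)\times G,\quad \Sigma=(0,T)\times\Gamma,\quad Q_0=(0,T)\times G_0,\qquad H=L^2(G),\quad V=H^1(G).
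\]
The inner product of $H$ is $(\cdot,\cdot)$, and $\langle\cdot,\cdot\rangle$ is its extension to $V'\times V$. The principal part of our equations is given by an adapted symmetric matrix $\A$ with two properties:
\begin{enumerate}
\item $\A\in L^\infty(\Omega;C^1([0,T];W^{1,\infty}(G;\R^{N\times N})))$;
\item $\A\xi\cdot\xi\ge c_0|\xi|^2$ on $\Omega\times Q$ for all $\xi\in\R^N$, where $c_0>0$.
\end{enumerate}
We put $\partial_\nu^\A y=\A\nabla y\cdot\nu$. The scalars $a_1,a_2$ and the vector fields $B,B_1,B_2$ on $\Omega\times Q$, and the scalar $\beta$ on $\Omega\times\Sigma$, are adapted and essentially bounded. The letter $C$ stands for constants determined by $G$, $G_0$, $c_0$ and the norm of $\A$ in (1).

We consider first the forward equation
\begin{equation}\label{fwd}
\begin{cases}
dy-\nabla\cdot(\A\nabla y)\,dt=(a_1y+B_1\cdot\nabla y+\one_{G_0}u)\,dt+(a_2y+B_2\cdot\nabla y+v)\,dW&\text{in }Q,\\
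\partial^\A_\nu y+\beta y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }G.
\end{cases}
\end{equation}
Weak solutions are defined in Section \ref{sec:pre}.

\begin{thm}\label{thm:fwd}
For every $y_0\in H$ there are $u\in L^2_\F(0,T;L^2(G_0))$, $v\in L^2_\F(0,T;H)$ and a weak solution $y$ of \eqref{fwd} with these controls such that $y(T)=0$ almost surely and
\begin{equation}\label{costf}
\E\int_{Q_0}u^2\,dxdt+\E\int_Qv^2\,dxdt\le\big(1+|a_2|_\infty^2+|B_2|_\infty^2\big)\,e^{CK_0}\,|y_0|_H^2,
\end{equation}
where
\[
K_0=1+\frac1T+|a_1|_\infty^{2/3}+|\beta|_\infty^2+|B_1|_\infty^2+T\big(1+|a_1|_\infty+|\beta|_\infty^2+|B_1|_\infty^2\big).
\]
\end{thm}

We consider next the backward equation
\begin{equation}\label{bwd}
\begin{cases}
dy+\nabla\cdot(\A\nabla y)\,dt=(a_1y+a_2Y+B\cdot\nabla y+\one_{G_0}u)\,dt+Y\,dW&\text{in }Q,\\
\partial^\A_\nu y+\beta y=0&\text{on }\Sigma,\\
y(T)=y_T&\text{in }G.
\end{cases}
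\end{equation}

\begin{thm}\label{thm:bwd}
For every $y_T\in L^2_{\F_T}(\Omega;H)$ there is $u\in L^2_\F(0,T;L^2(G_0))$ such that the weak solution $(y,Y)$ of \eqref{bwd} satisfies $y(0)=0$ almost surely and
\begin{equation}\label{costb}
\E\int_{Q_0}u^2\,dxdt\le e^{CM}\,\E|y_T|_H^2,
\end{equation}
where
\[
M=1+\frac1T+|a_1|_\infty^{2/3}+|a_2|_\infty^2+|\beta|_\infty^2+|B|_\infty^2+T\big(1+|a_1|_\infty+|a_2|_\infty^2+|\beta|_\infty^2+|B|_\infty^2\big).
\]
\end{thm}

\begin{rmk}
Both results are due to Boulite, Elgrou and Maniar \cite[Theorems 1.1 and 1.2]{BEM}, and our contribution is the proof. Their bound for \eqref{fwd} is $e^{CK}|y_0|_H^2$ with $K=K_0+|a_2|_\infty^{2/3}+|B_2|_\infty^2+T|a_2|_\infty^2$. It follows from \eqref{costf}, because $1+a^2+b^2\le\exp(3a^{2/3}+b^2)$ for $a,b\ge0$.
\end{rmk}

\begin{rmk}
In \cite{BEM}, unique solvability of \eqref{fwd} is asserted before the theorem, which then speaks of the corresponding solution. The usual variational theory gives this when $2\A-B_2B_2^{\top}$ is uniformly positive definite. We neither use nor prove uniqueness for general $B_2$. We construct the controlled solution for every bounded $B_2$, so it is the corresponding solution whenever uniqueness holds. Moreover, $v$ is given by an affine feedback, and the closed loop equation is always uniquely solvable.
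\end{rmk}

Global Carleman estimates for deterministic parabolic equations go back to Fursikov and Imanuvilov \cite{FI}. Sources in a negative Sobolev space were treated by duality in \cite{IY}, and the heat equation with a bounded Robin coefficient in \cite{FGGP}. For stochastic equations with Dirichlet conditions, the basic results are those of \cite{BRT,TZ}. Liu \cite{Liu} deduced the forward stochastic Carleman estimate from the deterministic one, again by duality, and bounded convection terms were included in \cite{BBEM}. Yan \cite{Yan} treated Robin conditions without first order terms. The proof in \cite{BEM} starts from the Carleman estimates of \cite{Yan} and \cite{FGGP}. It extends each of them by solving a penalized optimal control problem, passing to a weak limit and testing the adjoint equation against the result. Recently, L\"u and Wang \cite{LW} obtained controllability of forward equations by projecting pathwise deterministic controls onto predictable processes. Their lifting theorem concerns bounded perturbations of a deterministic generator, so it does not cover random $\A$ and $\beta$, random first order terms, or equation \eqref{bwd}. Finally, the example in \cite{HL}, for Dirichlet conditions, shows that a forward equation need not be null controllable without the second control.

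\medskip
Both theorems will follow from one Carleman estimate. By \cite[Lemma 1.1]{FI} we can fix a function $\psi$ with
\[
\psi\in C^2(\overline G),\qquad\psi>0\ \text{ in }G,\qquad\psi=0\ \text{ on }\Gamma,\qquad\nabla\psi\ne0\ \text{ on }\overline G\setminus G_0 .
\]
For $\lambda>0$ and $\mu\ge1$ let
\[
s(t)=\frac{\lambda}{t(T-t)},\qquad\theta(t,x)=\exp\Big[s(t)\big(e^{\mu\psi(x)}-e^{2\mu|\psi|_\infty}\big)\Big].
\]
At each time $t\in(0,T)$ we equip $V$ and $V'$ with the norms
\[
\|\zeta\|^2=\int_G\theta^2\big(|\nabla\zeta|^2+s^2\zeta^2\big)\,dx,\qquad\|f\|_*=\sup_{\|\zeta\|\le1}\langle f,\theta^2\zeta\rangle,
\]
whose dependence on $t$ is left implicit. Define $L=L(t,\omega):V\to V'$ by $\langle Lz,\zeta\rangle=\int_G\A\nabla z\cdot\nabla\zeta\,dx$.

\begin{thm}\label{thm:car}
There are $\mu\ge1$ and $C>0$, determined by $G$, $G_0$ and the bounds on $\A$, with the following property. Let $z\in L^2_\F(0,T;V)$, $f\in L^2_\F(0,T;V')$ and $g\in L^2_\F(0,T;H)$ satisfy, for one of the two signs,
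\[
dz\pm Lz\,dt=f\,dt+g\,dW .
\]
Then, for all $\lambda\ge C(T+T^2)$,
\begin{equation}\label{car}
\E\int_0^Ts\|z\|^2\,dt\le C\,\E\bigg[\int_{Q_0}s^3\theta^2z^2\,dxdt+\int_0^Ts^2\big(\|f\|_*^2+|\theta g|_H^2\big)\,dt\bigg].
\end{equation}
\end{thm}

To prove it, we add to the heat operator a damping term $k=\Lambda s^2$, with $\Lambda$ a large constant. This term dominates everything produced by differentiating $\theta$, so the damped equation obeys a plain weighted energy estimate. Subtracting from $z$ a solution of the damped equation with noise $g$ leaves an equation without noise, which can be studied path by path. Subtracting a second solution $m$ replaces the source in $V'$ by $km$, which is square integrable and carries no boundary data. The classical estimate of \cite{FI} then applies. We need no auxiliary control problem and no stochastic Carleman identity, and both directions of time are handled together.

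The ingredients have precedents. Splitting off the solution of a coercive problem with a large potential is a device used for elliptic Carleman estimates by R\"uland and her coauthors; see \cite{RW,GR,CR} and the references there. Subtracting a damped stochastic convolution is a standard way to obtain a pathwise equation; see for instance \cite{CF}. The absorption of the diffusion terms of \eqref{fwd} into $v$ is also known \cite{HLP,LW}. We are not aware of an earlier derivation of stochastic Carleman estimates by such a splitting.

\begin{rmk}
By \eqref{wtrace} and \eqref{dual} below, \eqref{car} contains both Carleman estimates of \cite[Theorems 1.3 and 1.4]{BEM}, with their boundary terms. The weight $\theta$ is the same, and the factor denoted there by $\lambda\varphi$ equals $se^{\mu\psi}$.
\end{rmk}

Section \ref{sec:pre} lists the standard facts that we use. They and the existence of $\psi$ are the only results taken without proof. Section \ref{sec:car} proves Theorem \ref{thm:car}. Section \ref{sec:obs} derives the observability inequalities, and Section \ref{sec:null} proves Theorems \ref{thm:fwd} and \ref{thm:bwd}. Appendix \ref{app} proves the classical deterministic estimate under our assumptions on $\A$.

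\section{Weak formulation and preliminary results}\label{sec:pre}

For bounded adapted $a$ and $B$, define $P,P^*:V\to V'$ by
\[
\langle Py,\zeta\rangle=\langle P^*\zeta,y\rangle=\int_G(ay+B\cdot\nabla y)\zeta\,dx+\int_\Gamma\beta y\zeta\,d\sigma .
\]
We take $(a,B)=(-a_1,-B_1)$ in connection with \eqref{fwd}, and $(a,B)=(a_1,B)$ in connection with \eqref{bwd}. Let $\mathcal W=L^2_\F(0,T;V)\cap L^2(\Omega;C([0,T];H))$. A weak solution of \eqref{fwd} is a process $y\in\mathcal W$, and a weak solution of \eqref{bwd} is a pair $(y,Y)\in\mathcal W\times L^2_\F(0,T;H)$, taking the prescribed datum and satisfying in $V'$, respectively,
\begin{align*}
dy+(L+P)y\,dt&=\one_{G_0}u\,dt+(a_2y+B_2\cdot\nabla y+v)\,dW,\\
dy-(L+P)y\,dt&=(a_2Y+\one_{G_0}u)\,dt+Y\,dW.
\end{align*}
The trace inequality \cite[Section 1.5.1]{Gr}
\begin{equation}\label{trace}
\int_\Gamma\zeta^2\,d\sigma\le C\int_G\big(\zeta^2+|\zeta||\nabla\zeta|\big)\,dx,\qquad\zeta\in V,
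\end{equation}
and Young's inequality give
\begin{equation}\label{garding}
2\langle(L+P)\zeta,\zeta\rangle\ge c_0|\nabla\zeta|_H^2-\gamma|\zeta|_H^2,\qquad\gamma=C\big(1+|a|_\infty+|B|_\infty^2+|\beta|_\infty^2\big).
\end{equation}
Hence the variational theory applies. See \cite[Chapter 4]{LR} for the forward equation and It\^o's formula, and \cite{DM} for the backward equation.

\begin{lm}\label{lm:wp}
Let $\mathcal L$ be $L+P$ or $L+P^*$, let $c$ be a bounded adapted function on $\Omega\times Q$, and let $f,f_i\in L^2_\F(0,T;V')$ and $g,g_i\in L^2_\F(0,T;H)$.
\begin{enumerate}
\item For each initial value in $H$, the equation $dz+\mathcal Lz\,dt=f\,dt+(cz+g)\,dW$ has a unique solution $z\in\mathcal W$.
\item For each terminal value in $L^2_{\F_T}(\Omega;H)$, the equation $dz-\mathcal Lz\,dt=(cZ+f)\,dt+Z\,dW$ has a unique solution $(z,Z)\in\mathcal W\times L^2_\F(0,T;H)$.
\item If $z_i\in\mathcal W$ and $dz_i=f_i\,dt+g_i\,dW$ for $i=1,2$, then $\E(z_1,z_2)$ is absolutely continuous, with derivative $\E[\langle f_1,z_2\rangle+\langle f_2,z_1\rangle+(g_1,g_2)]$.
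\end{enumerate}
\end{lm}

When $z$ and $f$ are square integrable only locally in $(0,T)$, the equation $dz=f\,dt+g\,dW$ means that, almost surely, $z-\int_0^tg\,dW$ has distributional time derivative $f$.

The appendix uses elliptic regularity for Lipschitz coefficients \cite[Section 2.2.2]{Gr}.

\begin{lm}\label{lm:ell}
Fix $(t,\omega)$. If $\zeta\in V$ and $L\zeta\in H$, then $\zeta\in H^2(G)$, $\partial^\A_\nu\zeta=0$ on $\Gamma$, and $|\zeta|_{H^2(G)}\le C(|L\zeta|_H+|\zeta|_H)$.
\end{lm}

We finish with some elementary bounds on the weights. If $0<\delta\le1$ and $\lambda\ge(T+T^2)/\delta$, then
\begin{equation}\label{s}
s\ge1/\delta,\qquad|s'|\le\delta s^2,\qquad|s''|\le2\delta s^3 .
\end{equation}
Outside the appendix, $\mu$ is the constant of Lemma \ref{lm:FI} below, and $\lambda\ge T+T^2$. Thus $s\ge1$ and
\begin{equation}\label{theta}
e^{-Cs}\le\theta\le e^{-s/C},\qquad s^3\theta^2\le C,\qquad|\nabla\theta|\le Cs\theta,\qquad|(s^2\theta^2)_t|\le Cs^4\theta^2 .
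\end{equation}
Applying \eqref{trace} to $\theta\zeta$ gives
\begin{equation}\label{wtrace}
s\int_\Gamma\theta^2\zeta^2\,d\sigma\le C\|\zeta\|^2 .
\end{equation}
If $\langle f,\zeta\rangle=\int_G(F_1\zeta+F\cdot\nabla\zeta)\,dx+\int_\Gamma F_2\zeta\,d\sigma$, then \eqref{theta}, \eqref{wtrace} and the Cauchy--Schwarz inequality give
\begin{equation}\label{dual}
s^2\|f\|_*^2\le C\int_G\theta^2\big(F_1^2+s^2|F|^2\big)\,dx+Cs\int_\Gamma\theta^2F_2^2\,d\sigma .
\end{equation}
In particular, for $\zeta\in V$,
\begin{equation}\label{ops}
\|L\zeta\|_*+\|s^2\zeta\|_*\le C\|\zeta\|,\qquad s^2\|P^*\zeta\|_*^2\le C\big(s^{-2}|a|_\infty^2+|B|_\infty^2+|\beta|_\infty^2\big)\|\zeta\|^2 .
\end{equation}

\section{Carleman estimate for forward and backward equations}\label{sec:car}

Our starting point is the Fursikov--Imanuvilov estimate for a square integrable source and the homogeneous Neumann condition, proved in Appendix \ref{app}. In deterministic statements, $\omega$ is frozen outside the null set on which the bounds on $\A$ fail. The constants do not depend on $\omega$.

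\begin{lm}\label{lm:FI}
There are $\mu,C\ge1$, determined by $G$, $G_0$ and the bounds on $\A$, such that the following holds for $\lambda\ge C(T+T^2)$. If $\int_0^T\|p\|^2dt<\infty$ and $p_t+Lp=F$, where $\theta F\in L^2(Q)$ and $F_t\in L^2_{\rm loc}(0,T;V')$, then
\begin{equation}\label{FI}
\int_0^Ts\|p\|^2\,dt\le C\int_{Q_0}s^3\theta^2p^2\,dxdt+C\int_Q\theta^2F^2\,dxdt .
\end{equation}
\end{lm}

From now on $\lambda$ is as in this lemma. Here is the energy estimate for the damped equation.

\begin{lm}\label{lm:damp}
Let $k=\Lambda s^2$, where $\Lambda$ is a sufficiently large constant of the same kind as $C$. Let $g\in L^2_\F(0,T;H)$, and let $f$ be an adapted $V'$-valued process with $\E\int_0^Ts^2\|f\|_*^2\,dt<\infty$. Then there is an adapted $V$-valued process $m$ such that
\[
dm+(L+k)m\,dt=f\,dt+g\,dW\quad\text{in }(0,T)
\]
and
\begin{equation}\label{damp}
\E\int_0^Ts^2\|m\|^2\,dt\le C\,\E\int_0^Ts^2\big(\|f\|_*^2+|\theta g|_H^2\big)\,dt .
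\end{equation}
For frozen $\omega$ and $g=0$, the same holds without expectations.
\end{lm}

\begin{proof}
Suppose first that $f$ and $g$ vanish on $(0,\tau)$ for some $\tau>0$. Put $m=0$ on $[0,\tau]$, and solve the equation on each interval $[\tau,T']$ with $T'<T$, where $k$ is bounded. It\^o's formula for $(m,s^2\theta^2m)$ gives
\[
\frac{d}{dt}\E|s\theta m|_H^2+\E\Big[2s^2\langle(L+k)m,\theta^2m\rangle-\int_G(s^2\theta^2)_t\,m^2dx\Big]
=s^2\,\E\big[2\langle f,\theta^2m\rangle+|\theta g|_H^2\big].
\]
By \eqref{theta} and Young's inequality, the bracket on the left is at least
\[
s^2\int_G\theta^2\big(c_0|\nabla m|^2+(2\Lambda-C)s^2m^2\big)\,dx\ge c_0s^2\|m\|^2
\]
if $\Lambda$ is large. On the right, $2\langle f,\theta^2m\rangle\le\frac{c_0}2\|m\|^2+\frac2{c_0}\|f\|_*^2$. Integrating over $(0,T')$ and letting $T'\to T$, we obtain \eqref{damp}.

In general, apply this construction to $\one_{(\tau,T)}f$ and $\one_{(\tau,T)}g$. By linearity and \eqref{damp}, the solutions are Cauchy as $\tau\to0$ in the norm defined by the left side of \eqref{damp}. Their limit solves the equation and satisfies \eqref{damp}. The deterministic case is proved in the same way.
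\end{proof}

The first use of the lemma admits sources in $V'$.

\begin{prop}\label{prop:det}
Freeze $\omega$. If $p_t\pm Lp=f$ and $\int_0^T(\|p\|^2+s^2\|f\|_*^2)\,dt<\infty$, then
\begin{equation}\label{det}
\int_0^Ts\|p\|^2\,dt\le C\int_{Q_0}s^3\theta^2p^2\,dxdt+C\int_0^Ts^2\|f\|_*^2\,dt .
\end{equation}
\end{prop}

\begin{proof}
The change $t\mapsto T-t$ preserves the weights and the bounds on $\A$, so we may take the sign $+$. Let $m$ be given by Lemma \ref{lm:damp} with $g=0$. Then
\[
(p-m)_t+L(p-m)=km .
\]
Since $s\ge1$, we have
\begin{equation}\label{err}
s\|m\|^2+\int_G\theta^2(s^3+k^2)m^2\,dx\le Cs^2\|m\|^2 .
\end{equation}
Also $m_t=f-(L+k)m\in L^2_{\rm loc}(0,T;V')$. Hence Lemma \ref{lm:FI} applies to $p-m$ with $F=km$. By \eqref{FI}, the triangle inequality and \eqref{err},
\[
\int_0^Ts\|p\|^2\,dt\le C\int_{Q_0}s^3\theta^2p^2\,dxdt+C\int_0^Ts^2\|m\|^2\,dt,
\]
and \eqref{damp} bounds the last term.
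\end{proof}

The second use removes the noise.

\begin{proof}[Proof of Theorem \ref{thm:car}]
We may assume that the right side of \eqref{car} is finite. For either sign, let $m$ be the solution of the \emph{forward} equation $dm+(L+k)m\,dt=g\,dW$ given by Lemma \ref{lm:damp}. The stochastic integrals cancel in $p=z-m$, so that almost surely
\[
p_t\pm Lp=f+(L+k)m\mp Lm .
\]
By \eqref{ops}, the norm $\|\cdot\|_*$ of the right side is at most $\|f\|_*+C\|m\|$. By \eqref{theta} and \eqref{damp}, almost every path of $p$ satisfies the hypotheses of Proposition \ref{prop:det}. Thus \eqref{det}, the triangle inequality and \eqref{err} give, almost surely,
\[
\int_0^Ts\|z\|^2\,dt\le C\int_{Q_0}s^3\theta^2z^2\,dxdt+C\int_0^Ts^2\big(\|f\|_*^2+\|m\|^2\big)\,dt .
\]
Take expectations and use \eqref{damp} for $m$.
\end{proof}

\section{Observability of the adjoint equations}\label{sec:obs}

The adjoint of \eqref{fwd} in the case $a_2=0$, $B_2=0$, and the adjoint of \eqref{bwd}, are
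\begin{align}
dz-(L+P^*)z\,dt&=Z\,dW,&z(T)&=z_T\in L^2_{\F_T}(\Omega;H),\label{adjb}\\
dz+(L+P^*)z\,dt&=-a_2z\,dW,&z(0)&=z_0\in H,\label{adjf}
\end{align}
each with its own choice of $P$. Both are well posed by Lemma \ref{lm:wp}. Values at time $0$ are deterministic, since $\F_0$ is trivial.

\begin{thm}\label{thm:obs}
The solutions of \eqref{adjb} and \eqref{adjf} satisfy, respectively,
\begin{align}
|z(0)|_H^2&\le e^{CK_0}\Big[\E\int_{Q_0}z^2\,dxdt+\E\int_QZ^2\,dxdt\Big],\label{obsb}\\
\E|z(T)|_H^2&\le e^{CM}\,\E\int_{Q_0}z^2\,dxdt .\label{obsf}
\end{align}
\end{thm}

\begin{proof}
To treat both cases together, put $a_2=0$ for \eqref{adjb} and $Z=0$ for \eqref{adjf}. Let
\[
\rho=1+\frac1T+|a|_\infty^{2/3}+|a_2|_\infty^2+|B|_\infty^2+|\beta|_\infty^2,\qquad\lambda=C_1T^2\rho,
\]
with $C_1\ge1$ large. Then $\lambda\ge C_1(T+T^2)$ and $s\ge4C_1\rho$. Apply Theorem \ref{thm:car} with $f=\mp P^*z$ and $g=Z-a_2z$. By \eqref{ops},
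\[
s^2\big(\|P^*z\|_*^2+|\theta a_2z|_H^2\big)\le C\rho\|z\|^2\le\frac{C}{C_1}\,s\|z\|^2 .
\]
The left side of \eqref{car} is finite by \eqref{theta}. We fix $C_1$ so that it absorbs these terms, and find
\[
\E\int_Qs^3\theta^2z^2\,dxdt\le C\,\E\int_{Q_0}s^3\theta^2z^2\,dxdt+C\,\E\int_Qs^2\theta^2Z^2\,dxdt .
\]
The weights on the right are bounded by $C$. On $[T/4,3T/4]$ we have $s\le6C_1\rho$, and hence $s^3\theta^2\ge e^{-C\rho}$. As $2/T\le e^{2\rho}$, it follows that
\begin{equation}\label{mid}
\frac2T\int_{T/4}^{3T/4}\E|z|_H^2\,dt\le e^{C\rho}\Big[\E\int_{Q_0}z^2\,dxdt+\E\int_QZ^2\,dxdt\Big].
\end{equation}
By It\^o's formula and \eqref{garding}, the function $e^{\gamma t}\E|z(t)|_H^2$ is nondecreasing for \eqref{adjb}, and $e^{-(\gamma+|a_2|_\infty^2)t}\E|z(t)|_H^2$ is nonincreasing for \eqref{adjf}. So the left sides of \eqref{obsb} and \eqref{obsf} are at most $e^{(\gamma+|a_2|_\infty^2)T}$ times the left side of \eqref{mid}. Finally, $\rho+(\gamma+|a_2|_\infty^2)T$ is at most $CK_0$ in the first case and $CM$ in the second.
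\end{proof}

\section{Null controllability}\label{sec:null}

What remains is the usual passage from observability to controllability.

\begin{proof}[Proof of Theorem \ref{thm:fwd}]
Let $(z,Z)$ range over the solutions of \eqref{adjb}. By \eqref{obsb}, the map $(z|_{Q_0},Z)\mapsto-(y_0,z(0))$ is a well defined linear functional, of norm at most $e^{CK_0}|y_0|_H$, on a subspace of $L^2_\F(0,T;L^2(G_0))\times L^2_\F(0,T;H)$. The Hahn--Banach and Riesz theorems give a pair $(u,\widetilde v)$ in this space, with the same bound on its norm, such that
\[
(y_0,z(0))+\E\int_{Q_0}uz\,dxdt+\E\int_Q\widetilde vZ\,dxdt=0\qquad\text{for all }z_T .
\]
Let $y\in\mathcal W$ be the unique solution of
\[
dy+(L+P)y\,dt=\one_{G_0}u\,dt+\widetilde v\,dW,\qquad y(0)=y_0 .
\]
By It\^o's formula for $(y,z)$, the preceding identity says that $\E(y(T),z_T)=0$ for all $z_T$. Hence $y(T)=0$. Now set
\[
v=\widetilde v-a_2y-B_2\cdot\nabla y .
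\]
Then $y$ is a weak solution of \eqref{fwd} with controls $(u,v)$. By \eqref{garding},
\[
\frac d{dt}\E|y|_H^2+c_0\E|\nabla y|_H^2\le(\gamma+1)\E|y|_H^2+\E|\one_{G_0}u|_H^2+\E|\widetilde v|_H^2 .
\]
Gronwall's lemma gives $\E\int_0^T|y|_V^2\,dt\le e^{CK_0}|y_0|_H^2$, and \eqref{costf} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bwd}]
Let $z$ range over the solutions of \eqref{adjf}. By \eqref{obsf}, the same argument applied to $z|_{Q_0}\mapsto\E(y_T,z(T))$ gives $u\in L^2_\F(0,T;L^2(G_0))$ which satisfies \eqref{costb} and $\E\int_{Q_0}uz\,dxdt=\E(y_T,z(T))$ for all $z_0$. Let $(y,Y)$ solve \eqref{bwd} with this control. In It\^o's formula for $(y,z)$ the two terms containing $a_2$ cancel, and we get
\[
(y(0),z_0)=\E(y_T,z(T))-\E\int_{Q_0}uz\,dxdt=0\qquad\text{for all }z_0\in H .
\]
Thus $y(0)=0$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lm:FI}}\label{app}

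We follow the method of \cite{FI}, including the use of the two weights built from $\psi$ and $-\psi$ to cancel the boundary terms. Let $\lambda\ge(T+T^2)/\delta$, with $\delta\in(0,1]$ to be chosen.

\medskip\noindent\emph{Step 1. Reduction to regular functions.}
Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\chi_n(t)=\chi(s(t)/n)$. The function $\chi_np$ satisfies the hypotheses with source $\chi_nF+\chi_n'p$. By \eqref{s}, $|\chi_n'|\le Cs\one_{\{s\ge n\}}$, so $\theta\chi_n'p\to0$ in $L^2(Q)$. By Fatou's lemma we may therefore assume that $p$ vanishes near $t=0$ and $t=T$.

Denote by a superscript $\tau$ the difference quotient in time with a small step $\tau$. Then
\[
(p^\tau)_t+Lp^\tau=F^\tau-L^\tau p(\cdot+\tau),\qquad p^\tau(0)=0,
\]
and the right side is bounded in $L^2(0,T;V')$ as $\tau\to0$. The usual energy estimate bounds $p^\tau$ in $L^2(0,T;V)$, so $p\in H^1(0,T;V)$. Now $Lp=F-p_t\in L^2(Q)$, and Lemma \ref{lm:ell} gives $p\in L^2(0,T;H^2(G))$ and $\partial_\nu^\A p=0$ on $\Sigma$. This regularity justifies the computations below.

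\medskip\noindent\emph{Step 2. An identity.}
Let $\kappa\ge1$ be a further parameter and $h=\A\nabla\psi\cdot\nabla\psi$. For $\epsilon=\pm1$ set
\begin{gather*}
\phi=e^{\epsilon\mu\psi},\qquad\ell=s\big(\phi-e^{2\mu|\psi|_\infty}\big),\qquad w=e^\ell p,\qquad X=\A\nabla\ell=\epsilon\mu s\phi\,\A\nabla\psi,\\
D=\partial_t+2X\cdot\nabla,\qquad q=\mu^2s^2\phi^2h+\ell_t,\qquad b=\mu s\phi(\mu h+\kappa),\qquad r=b-\nabla\cdot X .
\end{gather*}
We have $e^\ell\le\theta$, with equality for $\epsilon=1$. Since $X\cdot\nabla\ell=\mu^2s^2\phi^2h$, the equation for $p$ becomes
\[
I_1+I_2=e^\ell F+rw,\qquad\text{where}\quad I_1=-\nabla\cdot(\A\nabla w)-qw,\quad I_2=Dw+bw .
\]
Therefore
\begin{equation}\label{upper}
I_1I_2\le\tfrac14(I_1+I_2)^2\le\theta^2F^2+r^2w^2 .
\end{equation}
Put $J=\A\nabla w\cdot\nabla w-qw^2$. The product rule gives
\begin{align*}
I_1I_2&=-\nabla\cdot(I_2\A\nabla w)+\A\nabla w\cdot\nabla I_2-qwI_2,\\
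\nabla I_2&=D\nabla w+2\sum_iw_{x_i}\nabla X^i+b\nabla w+w\nabla b,\\
\A\nabla w\cdot D\nabla w-qw\,Dw&=\tfrac12\big[DJ-(D\A)\nabla w\cdot\nabla w+(Dq)w^2\big].
\end{align*}
As $\frac12DJ=\frac12J_t+\nabla\cdot(JX)-J\,\nabla\cdot X$, these combine to
\begin{equation}\label{id}
I_1I_2=\tfrac12J_t+\nabla\cdot\big(JX-I_2\A\nabla w\big)+R,
\end{equation}
where
\[
R=rJ+2\sum_iw_{x_i}\,\A\nabla w\cdot\nabla X^i-\tfrac12(D\A)\nabla w\cdot\nabla w+\tfrac12(Dq)w^2+w\,\A\nabla w\cdot\nabla b .
\]

\medskip\noindent\emph{Step 3. The boundary terms cancel.}
On $\Sigma$ we have $\phi=1$, so there $\ell$, $w$, $w_t$, $q$ and $b$ do not depend on $\epsilon$. Moreover $\nabla\psi$ is parallel to $\nu$, so $\partial^\A_\nu p=0$ implies $X\cdot\nabla p=0$. From $\nabla w=e^\ell\nabla p+w\nabla\ell$ we get, on $\Sigma$,
\[
\A\nabla w\cdot\nu=w\,X\cdot\nu,\qquad X\cdot\nabla w=\mu^2s^2hw,\qquad\A\nabla w\cdot\nabla w=e^{2\ell}\A\nabla p\cdot\nabla p+\mu^2s^2hw^2 .
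\]
Thus the normal flux in \eqref{id} is $(J-wI_2)\,X\cdot\nu$. The factor $J-wI_2$ is the same for both values of $\epsilon$, while $X\cdot\nu$ changes sign. Integrating \eqref{id} over $Q$, summing over $\epsilon$ and using \eqref{upper}, we obtain
\begin{equation}\label{sum}
\sum_{\epsilon=\pm1}\int_Q(R-r^2w^2)\,dxdt\le2\int_Q\theta^2F^2\,dxdt .
\end{equation}

\medskip\noindent\emph{Step 4. The interior terms.}
Until the parameters are fixed, $C$ and the constants in $O(\cdot)$ are independent of $\kappa,\mu,\delta,\lambda$. The constant $C_*$ and those in $O_*(\cdot)$ may depend in addition on $\kappa$ and $\mu$. Differentiation and \eqref{s} give
\begin{align*}
\nabla X^i&=\mu^2s\phi\,(\A\nabla\psi)^i\,\nabla\psi+O(\mu s\phi),&r&=\mu s\phi\,(\kappa+O(1)),\\
D\A&=O(\mu s\phi)+O(\delta s),&q&=\mu^2s^2\phi^2h+O_*(\delta s^2),\\
\tfrac12Dq&=2\mu^4s^3\phi^3h^2+O(\mu^3s^3\phi^3)+O_*(\delta s^3),&\nabla b&=O_*(\delta s^2),
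\end{align*}
and $r^2=O_*(\delta s^3)$. The leading part of $\nabla X^i$ contributes $2\mu^2s\phi(\A\nabla\psi\cdot\nabla w)^2\ge0$ to $R$. Dropping this term, we find
\[
R-r^2w^2\ge(c_0\kappa-C)\,\mu s\phi|\nabla w|^2+(2\mu h^2-C\kappa)\,\mu^3s^3\phi^3w^2-C_*\delta\big(s|\nabla w|^2+s^3w^2\big).
\]
First choose $\kappa$ with $c_0\kappa-C\ge1$. Next choose $\mu$ with $2\mu h^2-C\kappa\ge1$ on $\overline G\setminus G_0$. This is possible because $h\ge c_0|\nabla\psi|^2$ has a positive lower bound there. Now $\phi$ lies between two fixed positive constants, and a small enough $\delta$ gives
\[
s|\nabla w|^2+s^3w^2\le C(R-r^2w^2)+C\one_{G_0}s^3\theta^2p^2
\]
for both values of $\epsilon$. Integrate over $Q$, sum over $\epsilon$ and apply \eqref{sum}. On the left keep only $\epsilon=1$, for which $w=\theta p$ and $\theta^2(|\nabla p|^2+s^2p^2)\le C(|\nabla w|^2+s^2w^2)$. This proves \eqref{FI}.\qed

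\end{document}
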